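# Reversal as Reflection: A Short Proof That Forward and Reverse Attention Scores Are Correlated

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models trained on "$A$ is $B$" can often complete "$B$ is $A$." One explanation rests on a theorem about rotary position embeddings: the expected correlation of the forward and reverse attention scores is at least the normalized trace of a rotation matrix. The original proof computes this correlation trigonometrically, bounds the resulting quotient, and averages over a Dirichlet distribution. We give a proof that needs none of these computations. Reversal acts as a reflection, and the bound follows from one sum of nonnegative terms. Our hypotheses are those of the original proof. They include an alignment condition that the first printed statement omits, and we show that the bound is false without it.

## 1 Introduction

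Autoregressive language models that learn a fact in one order often cannot retrieve it in the other, a failure known as the *reversal curse* (Berglund et al., 2024). Masked diffusion models (MDMs) are less affected. The paper *Breaking the Reversal Curse: How Masked Diffusion Models Achieve Reverse Inference*, cited below as BRC, attributes the difference to attention with Rotary Position Embedding (RoPE) (Su et al., 2024). Its main result, Theorem 4.1, bounds from below the correlation between the scores that a mask token gives to $B$ in "[**M**] is $B$" and in "$B$ is [**M**]."

The bound does not depend on the covariance of the key, although its proof carries the parameters of that covariance through a long calculation. This suggests a question: *can one see the inequality without evaluating the correlation?* One can. In axes adapted to the query, reversal preserves the coordinates of large variance and negates those of small variance. The coordinates on which the two scores agree therefore count for at least as much as they would with an isotropic key.

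This note contributes the following:

- **A short proof:** We derive the full bound from one identity and the symmetry of the query distribution. Appendix B.1 contains the entire argument, which uses only elementary linear algebra.

- **The role of the hypotheses:** We show that alignment cannot be dropped, whereas the assumptions of equal block variances and a Gaussian query can be weakened with no extra work.

## 2 Preliminaries

### 2.1 Attention Scores under RoPE

**Rotations.** Let the head dimension be $D=2m$. Split $\mathbb R^D$ into $m$ coordinate planes, and let $\mathbf q_i=(q_{2i-1},q_{2i})$ be the component of $\mathbf q$ in the $i$-th plane. For an integer offset $\Delta$, the RoPE matrix $\mathbf R(\Delta)$ rotates that plane by $\Delta\theta_i$, where $\theta_i=10000^{-2(i-1)/D}$. In particular,

$$\mathbf R(\Delta)^\top=\mathbf R(-\Delta),\qquad \mathbf R(\Delta)^2=\mathbf R(2\Delta).$$

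**Scores.** Let $\mathbf q$ be the query of the mask token and $\mathbf k$ the key of $B$. Placing $B$ at distance $\Delta$ after or before the mask gives, respectively,

$$S_{\rm fwd}=\mathbf q^\top\mathbf R(\Delta)\mathbf k,\qquad S_{\rm rev}=\mathbf q^\top\mathbf R(-\Delta)\mathbf k.$$

### 2.2 The Correlation Bound in Earlier Work

Zhu et al. (2024) traced the autoregressive failure to an asymmetry in the learned weights. Kitouni et al. (2024) found that masked objectives reduce it, and He et al. (2026) documented reversal failures that persist in diffusion models.

The closest work is Appendix C.1 of BRC. It writes the eigenvalues of the $i$-th block of $\mathrm{Cov}(\mathbf k\mid\mathbf q)$, along and perpendicular to $\mathbf q_i$, as $\tau^2(1+\rho_i)/2$ and $\tau^2(1-\rho_i)/2$, with $0\le\rho_i\le1$. Separate trigonometric calculations of the covariance and the variance give

$$\mathrm{Corr}(S_{\rm fwd},S_{\rm rev}\mid\mathbf q)=\frac{\sum_i w_i\,[\cos(2\Delta\theta_i)+\rho_i]}{1+\sum_i w_i\rho_i\cos(2\Delta\theta_i)},\qquad w_i=\frac{\|\mathbf q_i\|^2}{\|\mathbf q\|^2}.$$

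A comparison of three auxiliary sums bounds this below by $\sum_iw_i\cos(2\Delta\theta_i)$, and the Gamma–Dirichlet relation supplies the expectation. Jeon et al. (2026), apparently a later version of BRC, state the same bound as their Theorem 4.3. We have consulted only the main text of that version, so our comparison of proofs is with BRC. We know of no simpler earlier proof.

We keep BRC's plan of bounding the correlation for each query and then averaging, and our bound for a fixed query equals theirs. What changes is its derivation. We recognize it as a case of Chebyshev's inequality for similarly ordered sequences (Hardy et al., 1952, pp. 43–44), and prove that case in one line by the classical device of subtracting a threshold. The symmetry argument used for the average is also standard.

## 3 Why the Scores Are Correlated

### 3.1 An Eigenvector Alone Does Not Give the Bound

As printed, Theorem 4.1 of BRC asks only that $\mathbf q_i$ be *an* eigenvector of the $i$-th covariance block. Its proof also assumes, through $\rho_i\ge0$, that $\mathbf q_i$ belongs to the larger eigenvalue. Jeon et al. (2026, Assumption 4.2) state this alignment condition explicitly.

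Without it the statement is false. Let $\mathbf q_i^\perp$ be $\mathbf q_i$ rotated by $\pi/2$, and take $\mathbf k_i=\xi_i\mathbf q_i^\perp/\|\mathbf q_i\|$, where the $\xi_i$ are standard normal variables independent of each other and of $\mathbf q$. The conditional covariance is block-diagonal, and the $i$-th block has trace $1$ and eigenvector $\mathbf q_i$. Yet at $\Delta=1$,

$$S_{\rm fwd}=-\sum_i\xi_i\|\mathbf q_i\|\sin\theta_i=-S_{\rm rev}.$$

The correlation is $-1$, while the claimed lower bound is $\frac1m\sum_i\cos(2\theta_i)>-1$. We therefore state the theorem with the alignment condition, which is equivalent to BRC's $0\le\rho_i\le1$.

### 3.2 Reflection Explains the Bound

**Setup: Two Mirror Images.** The two scores pair the same key with two copies of the query, rotated through opposite angles. In the $i$-th plane, these copies are mirror images in the line through $\mathbf q_i$. Variation of the key along that line moves the scores together, and variation perpendicular to it moves them in opposite directions. Alignment favors the first kind of variation, which leads to the theorem.

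**Theorem 3.1** (BRC, Theorem 4.1; Jeon et al., 2026, Theorem 4.3)**.** *Let $\mathbf q\sim\mathcal N(0,\sigma^2I_D)$ with $\sigma>0$, and let $\mathbf k$ be a random vector in $\mathbb R^D$. Almost surely, let $\mathrm{Cov}(\mathbf k\mid\mathbf q)$ be block-diagonal, with $2\times2$ blocks of a common trace $\tau^2>0$, and let each $\mathbf q_i$ be an eigenvector for the larger eigenvalue of its block (ties are allowed). Then*

$$\mathbb E_{\mathbf q}\big[\mathrm{Corr}(S_{\rm fwd},S_{\rm rev}\mid\mathbf q)\big]\ \ge\ \frac1D\mathrm{Tr}\big(\mathbf R(2\Delta)\big).$$

The blocks may be singular, and $\tau$ may depend on $\mathbf q$. The proof gives the almost sure bound

$$\mathrm{Corr}(S_{\rm fwd},S_{\rm rev}\mid\mathbf q)\ \ge\ \frac{\mathbf q^\top\mathbf R(2\Delta)\mathbf q}{\|\mathbf q\|^2}.\tag{1}$$

The right side is the cosine of the angle between the two rotated queries, which is the correlation that an isotropic key would produce. Thus the isotropic key is a worst case among aligned keys. Appendix B.1 proves the theorem, and Appendix B.2 records what else the argument shows.

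## 4 Conclusion

Reversal under RoPE reflects the rotated query, and an aligned key varies least in the directions that the reflection negates. These two facts reduce the correlation bound to a sum of nonnegative terms. No trigonometric formula for the correlation is needed, nor the distribution of the block norms.

## References

Anonymous (BRC). Breaking the reversal curse: How masked diffusion models achieve reverse inference. Manuscript.

L. Berglund, M. Tong, M. Kaufmann, M. Balesni, A. C. Stickland, T. Korbak, and O. Evans. The reversal curse: LLMs trained on "A is B" fail to learn "B is A". In *ICLR*, 2024.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

S. He, K. Wei, X. Zeng, X. Chen, X. Yang, Z. Li, J. Zhong, and Y. Tian. DiffER: Diffusion entity-relation modeling for reversal curse in diffusion large language models. In *Findings of ACL*, 2026.

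M. Jeon, S. Shin, B. Kim, K. Lee, and A. No. A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133, 2026.

O. Kitouni, N. Nolte, D. Bouchacourt, A. Williams, M. Rabbat, and M. Ibrahim. The factorization curse: Which tokens you predict underlie the reversal curse and more. In *NeurIPS*, 2024.

J. Su et al. RoFormer: Enhanced Transformer with rotary position embedding. *Neurocomputing*, 568, 2024.

H. Zhu et al. Towards a theoretical understanding of the "reversal curse" via training dynamics. In *NeurIPS*, 2024.

## A Notation

| Symbol | Description |
|---|---|
| $i\in\{1,\dots,m\}$ | Index of a RoPE plane. |
| $j\in\{1,\dots,D\}$ | Index of an axis along or perpendicular to some $\mathbf q_i$. |
| $\varepsilon_j$ | $+1$ for an axis along $\mathbf q_i$, and $-1$ for the perpendicular axis. |
| $\lambda_j$ | Conditional variance of the key along axis $j$. |
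| $\mathbf a,\mathbf b$ | The two rotated queries, scaled to unit length. |

## B Details on the Correlation Bound

### B.1 Proof of Theorem 3.1

Condition on $\mathbf q$. Almost surely every $\mathbf q_i$ is nonzero. Put

$$\mathbf a=\frac{\mathbf R(-\Delta)\mathbf q}{\|\mathbf q\|},\qquad \mathbf b=\frac{\mathbf R(\Delta)\mathbf q}{\|\mathbf q\|},\qquad c=\mathbf a^\top\mathbf b=\frac{\mathbf q^\top\mathbf R(2\Delta)\mathbf q}{\|\mathbf q\|^2}.$$

Both vectors have unit length, so $|c|\le1$. Up to the factor $\|\mathbf q\|$, which does not affect the correlation, the scores are $\mathbf a^\top\mathbf k$ and $\mathbf b^\top\mathbf k$.

**Reflection.** In each plane, take orthonormal axes along $\mathbf q_i$ (with $\varepsilon_j=1$) and perpendicular to it (with $\varepsilon_j=-1$). Each block is symmetric with eigenvector $\mathbf q_i$, so in these axes $\mathrm{Cov}(\mathbf k\mid\mathbf q)=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$. Opposite rotations of $\mathbf q_i$ are mirror images in the line through $\mathbf q_i$, so $b_j=\varepsilon_ja_j$. Hence both scores have variance $V=\sum_j\lambda_ja_j^2$, and their covariance is $C=\sum_j\lambda_j\varepsilon_ja_j^2$.

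**Signs.** Since $\sum_j(\varepsilon_j-c)a_j^2=\mathbf a^\top\mathbf b-c=0$, we have

$$C-cV=\sum_j\Big(\lambda_j-\frac{\tau^2}{2}\Big)(\varepsilon_j-c)\,a_j^2.\tag{2}$$

The two eigenvalues of a block sum to $\tau^2$, and the larger lies along $\mathbf q_i$. So both brackets are nonnegative when $\varepsilon_j=1$, and both are nonpositive when $\varepsilon_j=-1$. Every term is therefore nonnegative. Thus $C/V\ge c$, which is (1).

**Averaging.** In the original coordinates, the law of $\mathbf q$ is invariant under sign changes and permutations. Hence $\mathbb E[\mathbf q\mathbf q^\top/\|\mathbf q\|^2]$ is a multiple of the identity. Its trace is $1$, so it equals $I_D/D$. Therefore $\mathbb E[c]=\frac1D\mathrm{Tr}(\mathbf R(2\Delta))$. $\qquad\blacksquare$

### B.2 Remarks on the Hypotheses

**The correlation is defined.** The axis along $\mathbf q_1$ contributes at least $\tau^2\|\mathbf q_1\|^2\cos^2(\Delta)/(2\|\mathbf q\|^2)$ to $V$. This is positive because $\Delta$ is an integer. For arbitrary real offsets and frequencies, the proof applies whenever the correlation exists.

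**The bound is sharp.** If $\mathrm{Cov}(\mathbf k\mid\mathbf q)=(\tau^2/2)I_D$, every term of (2) vanishes, and equality holds in the theorem. If each $\mathbf q_i$ belongs instead to the smaller eigenvalue, every term is nonpositive and the inequality reverses. This accounts for the example in Section 3.1.

**Equal traces can be relaxed.** Identity (2) holds with any number in place of $\tau^2/2$. It therefore suffices that $\min_{\varepsilon_j=1}\lambda_j\ge\max_{\varepsilon_j=-1}\lambda_j$, since one can subtract a number between the two.

**Gaussianity can be relaxed.** The proof applies to any query whose blocks are almost surely nonzero and for which $\mathbb E[\mathbf q\mathbf q^\top/\|\mathbf q\|^2]=I_D/D$.
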